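\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\Ehat}{\widehat{E}}
\newcommand{\Kh}{\mathcal{K}_h}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\re}{Re}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}

\title{A short proof of the asymptotic properties\\ of the quadratic dependence measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Abstract:\\

Achard's results on the estimator of the quadratic dependence (convergence, bias, variance,
Gaussian limit and power of the test) are deduced from one Taylor expansion in one real variable.
The proof needs neither U-statistics nor limit theorems in Hilbert spaces. It holds for every
dimension, bandwidth and distribution, and gives explicit error bounds.\\

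\noindent Keywords:\\

dependence measure, empirical characteristic functions, independence test, delta method.

\section{Introduction}

A classical way of testing independence is to integrate the squared difference between a joint
law and the product of its marginals. Hoeffding \cite{hoeffding.test} did so with distribution
functions, Rosenblatt \cite{rosenblatt} with densities, and Feuerverger \cite{feuerverger} and
Kankainen \cite{kankainen} with characteristic functions. The quadratic dependence $Q$ of Achard
et al.\ \cite{apj} is a measure of this type for $K$ variables, built from an adjustable kernel.
The main result of Achard \cite{achard} describes its estimator $\Qhat$ on a sample of size $N$
when the variables are dependent. For any bandwidth, $\Qhat$ has a positive limit, its variance
has an explicit term of order $1/N$, it is asymptotically Gaussian, and the power of the
associated test tends to one at rate $1/N$ at least.

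Two kinds of proof are available. The first expands $\Qhat$ into multiple sums. Achard uses
U-statistics of orders $2$, $K+1$ and $2K$ and the theory of Hoeffding \cite{hoeffding.U}.
Pfister et al.\ \cite{pfister}, whose extension of the Hilbert--Schmidt criterion \cite{gretton}
contains $Q$, develop the corresponding theory for V-statistics of order $2K$. The second kind,
the shortest we know of, regards $\Qhat$ as a squared norm. One linearises a tensor product of
empirical means, applies the law of large numbers and the central limit theorem in a Hilbert
space, and then linearises the squared norm. This is done by Manfoumbi Djonguet and Nkiet
\cite{nkiet} for a reweighted estimator, and by Diz-Castro et al.\ \cite{diz} for two variables
and dependent observations; see \cite{beh,fernandez} for general frameworks. These works cover
other settings than ours. However, the remainders in \cite{nkiet,diz} are only shown to be
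negligible for convergence in law, so that the bias, the variance and the rate of the power
require further arguments.

In this note, we expand before integrating. The measure is an integral over frequencies against a
finite weight (Section \ref{sec.def}). At a fixed frequency, the integrand is
$\frac12|z_0-z_1\cdots z_K|^2$, where $z_0,\ldots,z_K$ are sample means lying in the unit disc.
Taylor's formula bounds its remainder in mean square, uniformly in the frequency, and the bound
can then be integrated. All the properties above follow from this one estimate
(Section \ref{sec.prop}), and the only limit theorem they need is the central limit theorem for
bounded real variables.

The ingredients are classical. Differentiating along the segment from the true law to the
empirical law is the idea of von Mises \cite{mises}. Combining Taylor's formula with moments of
sample means is the method of Cram\'er \cite[Section 27.7]{cramer}; see \cite{pinelis} for a
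quantitative delta method. Bounds taken frequency by frequency occur in Sz\'ekely et al.\
\cite{szekely}, and deviation bounds for the estimator in \cite{gretton,kalinke}. That a test is
consistent when its statistic has a positive limit and its threshold tends to zero is a standard
argument, used for instance in \cite{rindt}. Our contribution is only to arrange these ideas so
that the whole result rests on a half-page computation (appendix \ref{app.key}).

\section{The measure and its estimator}\label{sec.def}

\subsection{Definition through a kernel}

Let $\mathcal{K}$ be a real square integrable function whose Fourier transform vanishes only on a
null set. For $h>0$, put $\Kh(x)=\mathcal{K}(x/h)/h$. Let $Y_1,\ldots,Y_K$ be real random
variables with any joint law. As in \cite{achard}, the scale factors $\sigma_k>0$ are known
constants. We put $X_k=Y_k/\sigma_k$ and observe independent copies $X(1),\ldots,X(N)$ of
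$X=(X_1,\ldots,X_K)$. Sample means are written $\Ehat\phi(X)=N^{-1}\sum_n\phi(X(n))$. Unless
otherwise indicated, the indices $k$ and $l$ run from $1$ to $K$.

\begin{defn}[Quadratic dependence \cite{apj,achard}]
The quadratic dependence is
\[
Q=\frac12\int_{\Real^K}\Big\{E\prod_k\Kh(y_k-X_k)-\prod_kE\,\Kh(y_k-X_k)\Big\}^2dy ,
\]
and its estimator $\Qhat$ is the same expression with $\Ehat$ in place of $E$.
\end{defn}

\subsection{Kernel and Fourier expressions}

Let $\kappa(u)=\int\Kh(u+v)\Kh(v)\,dv$, which is the kernel $\mathcal{K}_{2,h}$ of \cite{achard}.
By Plancherel's formula, $\kappa(u)=\int e^{itu}w(t)\,dt$, where $2\pi w$ is the squared modulus
of the Fourier transform of $\Kh$. Hence the measure $\mu(dt)=\prod_kw(t_k)\,dt$ on $\Real^K$ has
an almost everywhere positive density and a finite mass $M=\kappa(0)^K$. For $x,t\in\Real^K$, put
\[
\pi(x)=E\prod_k\kappa(x_k-X_k),\qquad \pi_k(x_k)=E\,\kappa(x_k-X_k),\qquad m_k=E\,\pi_k(X_k),
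\]
\[
e_0(x,t)=e^{it\cdot x},\qquad e_k(x,t)=e^{it_kx_k}.
\]
For $0\le k\le K$, let $\psi_k(t)=Ee_k(X,t)$ and $\widehat\psi_k(t)=\Ehat e_k(X,t)$. The index
$0$ thus refers to the joint characteristic function, and the other indices to the marginal ones.

\begin{lem}\label{lem.fourier}
Let $D=\psi_0-\prod_k\psi_k$. Then
\begin{equation}\label{eq.fourier}
Q=\frac12\Big\{E\,\pi(X)+\prod_km_k-2E\prod_k\pi_k(X_k)\Big\}=\frac12\int|D|^2\,d\mu ,
\end{equation}
and the same holds for $\Qhat$ when $E$ is replaced everywhere by $\Ehat$. Moreover, $Q$ vanishes
exactly when $Y_1,\ldots,Y_K$ are independent.
\end{lem}

These facts are known \cite{kankainen,achard}; appendix \ref{app.fourier} proves them for
completeness. The first expression shows that $\Qhat$ is the estimator studied in \cite{achard}.

\section{Asymptotic properties of the estimator}\label{sec.prop}

Write H$_0$ for the hypothesis that $Y_1,\ldots,Y_K$ are independent, and H$_1$ for its negation.
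The linear part of $\Qhat$ is described by
\[
\xi(x,\cdot)=(e_0-\psi_0)-\sum_k(e_k-\psi_k)\prod_{l\ne k}\psi_l,
\qquad
g(x)=\re\int\overline{D(t)}\,\xi(x,t)\,\mu(dt).
\]
The variable $g(X)$ is real, bounded and centred. We put
\[
\tau^2=E\,g(X)^2,\qquad C=24(K+1)^2M .
\]

\begin{thm}\label{thm.main}
The following holds for every $K$, kernel, bandwidth and law of $X$.
\begin{enumerate}
\item[(i)] $\Qhat\to Q$ almost surely, and this limit is positive under $\mathrm{H}_1$.
\item[(ii)] The bias $b_N=E\Qhat-Q$ satisfies $|b_N|\le C/N$, and
$\var(\Qhat)=\tau^2/N+O(N^{-3/2})$.
\item[(iii)] $\sqrt N(\Qhat-Q)$ converges in law to $\mathcal{N}(0,\tau^2)$, which is the point
mass at $0$ if $\tau=0$.
\item[(iv)] Assume $\mathrm{H}_1$, and let $q_N\to0$ be deterministic thresholds, such as the
critical values at a level $\alpha\in(0,1)$. Then $P(\Qhat>q_N)=1-O(N^{-p})$ for every $p$.
Whenever $q_N<Q$,
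\begin{equation}\label{eq.power}
P(\Qhat>q_N)\ge1-\frac{\var(\Qhat)+b_N^2}{(Q-q_N)^2}.
\end{equation}
\end{enumerate}
\end{thm}

The four parts correspond to Lemma 3.1, Section 3.2, the law under H$_1$ in Section 3.3, and
Lemma 3.2 of \cite{achard}. A few statements printed there need a correction, and we indicate
each of them where it arises. The theorem follows from the next lemma, where
$\|Z\|_p=(E|Z|^p)^{1/p}$.

\begin{lem}\label{lem.key}
For all integers $N,p\ge1$,
\begin{gather}
\|\Qhat-Q\|_{2p}\le 4p(K+1)M/\sqrt N,\label{eq.first}\\
\Qhat-Q=\Ehat g(X)+R_N\quad\text{with}\quad\|R_N\|_2\le C/N.\label{eq.second}
\end{gather}
\end{lem}

Appendix \ref{app.key} contains its proof. We now deduce the four parts of the theorem.

\subsection{Almost sure convergence}

By (\ref{eq.first}) with $p=2$, the series $\sum_N(\Qhat-Q)^4$ has a finite expectation. Its
terms therefore tend to zero almost surely, as in Cantelli's proof of the strong law. Under
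H$_1$, $Q>0$ by lemma \ref{lem.fourier}. This proves (i).

\subsection{Order of the bias and of the variance}

The sample mean $\Ehat g(X)$ has expectation $0$ and standard deviation $\tau/\sqrt N$. So
(\ref{eq.second}) and the triangle inequality give
\[
|b_N|\le\frac CN,\qquad \Big|\sqrt{\var(\Qhat)}-\frac{\tau}{\sqrt N}\Big|\le\frac CN .
\]
This proves (ii). The estimator is called unbiased in \cite{achard}, but this holds only in the
limit: for instance, $\Qhat=0$ when $N=1$. The next lemma, proved in appendix \ref{app.var},
writes $\tau^2$ in the notation of \cite{achard}.

\begin{lem}\label{lem.var}
Let $\widetilde\pi_k(x_k)=E[\kappa(x_k-X_k)\prod_{l\ne k}\pi_l(X_l)]$ and
\[
g_1=\pi,\qquad g_2=\frac1K\sum_k\pi_k\prod_{l\ne k}m_l,\qquad
g_3=\frac1{K+1}\Big(\prod_k\pi_k+\sum_k\widetilde\pi_k\Big).
\]
Then $g$ differs from $g_1+Kg_2-(K+1)g_3$ by a constant. Thus, with
$\Sigma_{(ij)}=\cov(g_i(X),g_j(X))$,
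\begin{align*}
\tau^2={}&\Sigma_{(11)}+K^2\Sigma_{(22)}+(K+1)^2\Sigma_{(33)}\\
&+2K\Sigma_{(12)}-2(K+1)\Sigma_{(13)}-2K(K+1)\Sigma_{(23)} .
\end{align*}
\end{lem}

These are the covariances listed in \cite{achard}, apart from a misprinted sign in
$\Sigma_{(13)}$ and misprinted indices in $\Sigma_{(23)}$. The variance $\widetilde\Sigma$ given
there equals $4\tau^2$. It is that of $2\Qhat$, because the factor $\frac12$ is dropped in the
decomposition into U-statistics.

\subsection{Gaussian limit and independence test}

By (\ref{eq.second}), $\sqrt N R_N\to0$ in mean square. The central limit theorem for
$\sqrt N\,\Ehat g(X)$ then proves (iii).

The test rejects H$_0$ when $\Qhat>q_N$. In \cite{achard}, $Nq_N$ is the upper $\alpha$-quantile
of a fixed law $\gamma\chi^2(\beta)$, so $q_N\to0$. One may also take for $q_N$ the exact upper
$\alpha$-quantile of $\Qhat$ under any law satisfying H$_0$. For such a law $E\Qhat\le C/N$ by
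(ii), so $0\le q_N\le C/(\alpha N)$ by Markov's inequality.

Under H$_1$, we have $q_N<Q$ for large $N$. Whenever $q_N<Q$, Markov's inequality gives
\[
P(\Qhat\le q_N)\le\frac{E(\Qhat-Q)^{2p}}{(Q-q_N)^{2p}} .
\]
The right-hand side is $O(N^{-p})$ by (\ref{eq.first}), and the case $p=1$ is (\ref{eq.power}).
This proves (iv) and completes the proof of theorem \ref{thm.main}.\hfill$\square$

\medskip
We add two complements, which the theorem does not use. The first concerns the form of
(\ref{eq.power}). The bound printed in \cite{achard} has the denominator $q_N-Q$, which must be
squared, since otherwise the power would exceed one. It also has no bias term. Without that term
the bound can fail in small samples (take $N=1$ and $0\le q_1<Q$), but it does hold in large ones.

\begin{lem}\label{lem.strict}
In the setting of (iv), $P(\Qhat>q_N)>1-\var(\Qhat)/(Q-q_N)^2$ for all large $N$.
\end{lem}

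This is shown in appendix \ref{app.strict}. The second complement is the law under H$_0$, which
\cite{achard} quotes from Kankainen \cite{kankainen}; see also \cite[Theorem 3.1]{pfister}.
Appendix \ref{app.null} derives it from the same expansion.

\begin{lem}\label{lem.null}
Under $\mathrm{H}_0$, $N\Qhat$ converges in law to $\sum_j\lambda_j\zeta_j^2$, where the $\zeta_j$
are independent standard Gaussian variables and the $\lambda_j\ge0$ are summable. The mean and the
variance of $N\Qhat$ converge to
\begin{align*}
E_1&=\sum_j\lambda_j=\frac12\sum_A\prod_{k\in A}(\kappa(0)-m_k)\prod_{k\notin A}m_k,\\
V_1&=2\sum_j\lambda_j^2=\frac12\sum_{A,B}\ \prod_{k\in A\cap B}a_k
\prod_{k\in A\triangle B}v_k\prod_{k\notin A\cup B}m_k^2 .
\end{align*}
Here $A$ and $B$ range over the subsets of $\{1,\ldots,K\}$ with at least two elements,
$v_k=\var\pi_k(X_k)$, and $a_k=\var\kappa(X_k-X_k')-2v_k$ for an independent copy $X'$ of $X$.
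\end{lem}

The law $\gamma\chi^2(\beta)$ with $\gamma=V_1/(2E_1)$ and $\beta=2E_1^2/V_1$ matches these two
moments. It is presented as the limit in \cite{achard}, but in general it only approximates the
limit (appendix \ref{app.null}). Part (iv) is not affected, since it only uses $q_N\to0$.

\subsection{Rate of convergence and role of the bandwidth}

The bounds hold for every $N$, and $h$ enters $C$ only through $M=(h^{-1}\int\mathcal{K}^2)^K$.
Since $|\xi|\le2(K+1)$, the Cauchy--Schwarz inequality gives $\tau^2\le QC/3$. Under H$_1$,
(\ref{eq.second}) then yields
\[
\|\Qhat/Q-1\|_2\le(3\rho)^{-1/2}+\rho^{-1},\qquad\text{where }\rho=NQ/C .
\]
The threshold $C/(\alpha N)$, which guarantees the level $\alpha$, equals $Q/(\alpha\rho)$. With
this threshold or a smaller one, the power tends to one as soon as $\rho\to\infty$, even if the
bandwidth, the dimension and the law vary with $N$.

\section{Conclusion}

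The estimator of the quadratic dependence differs from a sample mean of bounded real variables by
at most $24(K+1)^2M/N$ in the $L^2$ norm. This comes from two facts: characteristic functions lie
in the unit disc, and the weight $\mu$ is finite. The bias, the variance, the Gaussian limit and
the consistency of the test can all be read from this bound.

\section*{Appendix}
\appendix

\section{Proof of lemma \ref{lem.fourier}}\label{app.fourier}

For a finite signed measure $\nu$ on $\Real^K$, put
$F_\nu(y)=\int\prod_k\Kh(y_k-x_k)\,\nu(dx)$ and $\psi_\nu(t)=\int e^{it\cdot x}\nu(dx)$.
Inserting each of the two integral expressions of $\kappa$ in the middle term below gives
\begin{equation}\label{eq.parseval}
\int F_\nu F_{\nu'}\,dy=\iint\prod_k\kappa(x_k-x_k')\,\nu(dx)\,\nu'(dx')
=\int\psi_\nu\overline{\psi_{\nu'}}\,d\mu .
\end{equation}
Fubini's theorem applies because $\int|\Kh(y-u)\Kh(y-u')|\,dy\le\kappa(0)$ and $\mu$ is finite.
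Let $P_X$ be the law of $X$ and $P_k$ its marginals. The choice $\nu=\nu'=P_X-\bigotimes_kP_k$
gives (\ref{eq.fourier}), and the empirical law gives the formula for $\Qhat$. Finally, $D$ is
continuous and the density of $\mu$ is positive almost everywhere. So $Q=0$ if and only if
$D\equiv0$, which means that $P_X=\bigotimes_kP_k$.\hfill$\square$

\section{Proof of lemma \ref{lem.key}}\label{app.key}

Fix $t$. Put $\varepsilon_k=\widehat\psi_k-\psi_k$ for $0\le k\le K$,
$\Delta=\sum_{k=0}^K|\varepsilon_k|$, and
\[
d(s)=(\psi_0+s\varepsilon_0)-\prod_{k=1}^K(\psi_k+s\varepsilon_k),\qquad 0\le s\le1 .
\]
Then $d(0)=D$ and $d'(0)=\Ehat\xi(X,t)$. Each $\psi_k+s\varepsilon_k$ is a convex combination of
$\psi_k$ and $\widehat\psi_k$, so it has modulus at most one. By the product rule,
\begin{equation}\label{eq.d}
|d|\le2,\qquad|d'|\le\Delta,\qquad|d''|\le\Delta^2 .
\end{equation}
The function $f=\frac12|d|^2$ has $f'=\re(\overline d\,d')$ and
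$f''=|d'|^2+\re(\overline d\,d'')$, so $|f'|\le2\Delta$ and $|f''|\le3\Delta^2$. The integrals of
$f(1)$, $f(0)$ and $f'(0)$ against $\mu(dt)$ are $\Qhat$, $Q$ and $\Ehat g(X)$. Taylor's formula
on $[0,1]$ therefore gives
\begin{equation}\label{eq.taylor}
|\Qhat-Q|\le2\int\Delta\,d\mu,\qquad|R_N|\le\frac32\int\Delta^2\,d\mu .
\end{equation}

Now $N\varepsilon_k$ is a sum of $N$ independent centred variables of modulus at most $2$. Expand
$E|N\varepsilon_k|^{2p}$ as a sum over $2p$-tuples of sample indices. A term vanishes if some
index occurs only once, so only tuples with at most $p$ distinct indices contribute. There are at
most $N^pp^{2p}$ of them (choose a list of $p$ indices, then one entry of the list for each
position), and each contributes at most $2^{2p}$ in modulus. Hence
$\|\varepsilon_k\|_{2p}\le2p/\sqrt N$, and for every $t$,
\begin{equation}\label{eq.moment}
\|\Delta\|_{2p}\le 2p(K+1)/\sqrt N .
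\end{equation}
By Minkowski's inequality, (\ref{eq.taylor}) and (\ref{eq.moment}) give
\begin{align*}
\|\Qhat-Q\|_{2p}&\le2\int\|\Delta\|_{2p}\,d\mu\le\frac{4p(K+1)M}{\sqrt N},\\
\|R_N\|_2&\le\frac32\int\|\Delta\|_4^2\,d\mu\le\frac{24(K+1)^2M}{N}.\tag*{$\square$}
\end{align*}

\section{Proof of lemma \ref{lem.var}}\label{app.var}

Up to a constant, $g(x)$ is the real part of
\[
\int\Big(e_0-\sum_ke_k\prod_{l\ne k}\psi_l\Big)\overline{\Big(\psi_0-\prod_k\psi_k\Big)}\,d\mu .
\]
Apply (\ref{eq.parseval}) with $\nu'=P_X-\bigotimes_kP_k$. When $\nu$ is the point mass at $x$,
it shows that the term $e_0$ contributes $\pi(x)-\prod_k\pi_k(x_k)$. When $\nu$ is the product of
the point mass at $x_k$ and of the $P_l$, $l\ne k$, it shows that $e_k\prod_{l\ne k}\psi_l$
contributes $\widetilde\pi_k(x_k)-\pi_k(x_k)\prod_{l\ne k}m_l$. The integral is therefore
$g_1+Kg_2-(K+1)g_3$, and the formula for $\tau^2$ is the variance of this sum.\hfill$\square$

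\section{Proof of lemma \ref{lem.strict}}\label{app.strict}

By (iv), $(Q-q_N)^2P(\Qhat\le q_N)=O(N^{-p})$ for every $p$. It is thus enough to find $c>0$ and
$r$ such that $\var(\Qhat)\ge cN^{-r}$ for large $N$. If $\tau>0$, this follows from (ii). In all
cases, it follows from the fact that $\var(\Qhat)$ is a non-zero polynomial in $1/N$, which we now
check.

Expand the expectation of a product of $j$ sample means of bounded functions, and group the terms
according to which indices coincide. A pattern with $i\le j$ distinct indices contributes a
constant times $N(N-1)\cdots(N-i+1)/N^j$, which is a polynomial in $1/N$. By
lemma \ref{lem.fourier}, $\Qhat$ and $\Qhat^2$ are integrals of fixed linear combinations of such
products. So $\var(\Qhat)$ is a polynomial in $1/N$.

Next, $\Qhat$ is a continuous function of the sample and vanishes at $(x,\ldots,x)$. This point is
in the support of the sample when $x$ is in the support of $X$. If the polynomial were zero, we
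would thus have $\Qhat=0$ almost surely for every $N$, contrary to (i).\hfill$\square$

\section{Proof of lemma \ref{lem.null}}\label{app.null}

Under H$_0$, $d(0)=0$. By (\ref{eq.d}), $|d(1)|$ and $|d'(0)|$ are at most $\Delta$ and differ by
at most $\Delta^2/2$, so their squares differ by at most $\Delta^3$. By (\ref{eq.moment}) with
$p=3$,
\[
\|N\Qhat-T_N\|_2=O(N^{-1/2}),\qquad\text{where }T_N=\frac N2\int|\Ehat\xi(X,t)|^2\,\mu(dt).
\]
It is therefore enough to prove the lemma for $T_N$, which we do by the usual truncation argument
(see for instance \cite{fernandez}).

Give the complex-valued functions of $L^2(\mu)$ the real inner product
$\langle u,v\rangle=\frac12\re\int u\overline v\,d\mu$. The vector $\xi(X)=\xi(X,\cdot)$ is
bounded and centred, so its covariance operator is positive with finite trace. In an orthonormal
eigenbasis, the coordinates $\eta_j(X)$ of $\xi(X)$ are centred and uncorrelated, with summable
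variances $\lambda_j$, and $T_N=\sum_j(\sqrt N\,\Ehat\eta_j(X))^2$. The sum of the first $J$ terms
converges in law to $\sum_{j\le J}\lambda_j\zeta_j^2$ by the central limit theorem in $\Real^J$.
The rest is non-negative, with mean $\sum_{j>J}\lambda_j$ for every $N$. Letting $J\to\infty$
gives the limit law.

Put $H(x,x')=\langle\xi(x),\xi(x')\rangle$, so that $T_N=N^{-1}\sum_{n,n'}H(X(n),X(n'))$. Since
$EH(x,X)=0$, terms with different sets $\{n,n'\}$ are uncorrelated. Hence
$ET_N=EH(X,X)=\sum_j\lambda_j$ and
\[
\var T_N=\frac{\var H(X,X)}N+\frac{2(N-1)}N\,EH(X,X')^2
\longrightarrow2EH(X,X')^2=2\sum_j\lambda_j^2 .
\]
Expanding $e_0=\prod_k(\psi_k+(e_k-\psi_k))$ shows that, under H$_0$,
$\xi=\sum_A\prod_{k\in A}(e_k-\psi_k)\prod_{k\notin A}\psi_k$. So $2H(x,x')$ is a sum over
$(A,B)$ of products whose $k$-th factor is
\[
\kappa(x_k-x'_k)-\pi_k(x_k)-\pi_k(x'_k)+m_k,\quad\pi_k(x_k)-m_k,\quad\pi_k(x'_k)-m_k
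\quad\text{or}\quad m_k,
\]
according as $k$ lies in both sets, in $A$ only, in $B$ only, or in neither. At $(X,X)$, these
four factors have means $\kappa(0)-m_k$, $0$, $0$ and $m_k$. At $(X,X')$, they are orthogonal,
with second moments $a_k$, $v_k$, $v_k$ and $m_k^2$. Factors with different $k$ are independent,
and the formulas for $E_1$ and $V_1$ follow.\hfill$\square$

\medskip
If the limit were $\gamma\chi^2(\beta)$, the first three cumulants would give
$\sum_j\lambda_j(\lambda_j-\gamma)^2=0$. Only finitely many $\lambda_j$ would then be non-zero,
and $\xi(X)$ would lie almost surely in a space of finite dimension. This fails when $K=2$ and
both variables have densities. Indeed, $\xi(x)$ is then the Fourier transform of a signed measure
whose only atom is $x$, so the vectors $\xi(x)$ are linearly independent.

\end{document}
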